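\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ba}{\mathbf{a}}

\title{\bf Threat-Learning---Breaking the Curses of\\ Multiagents and Horizon Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of multiagent reinforcement learning grows with the size of the joint action space and with the length of the horizon. Each dependence has been removed separately. V-learning and its successors avoid the joint action space, but need a number of episodes polynomial in the horizon. Horizon-free methods avoid the horizon, but estimate a model for every joint action.

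We remove both at once. In every time-homogeneous general-sum Markov game with $m$ players, $S$ states, at most $A$ actions per player, horizon $H$ and total rewards at most one, our algorithm learns an $\epsilon$-correlated equilibrium from $\poly(m,S,A,1/\epsilon,\log H)$ online episodes. It needs no simulator and no reachability or mixing condition. Its output has memory: it punishes a player who disobeys. We prove that memory is necessary. On a family of games in which $m$, $S$, $A$ and $1/\epsilon$ are polylogarithmic in $H$, learning a Markov coarse correlated equilibrium, even a nonstationary one, takes $\Omega(H)$ episodes. Markov equilibria can therefore be far more expensive to learn than general ones.
\end{abstract}

\section{Introduction}

A basic aim of the theory of multiagent reinforcement learning (MARL) is to find out which features of a game make its equilibria expensive to learn. Two candidates stand out in applications: there are many agents, and they interact for a long time.

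The first gives rise to the \emph{curse of multiagents}. If player $i$ has $A_i$ actions, a model of the game has at least $\prod_{i=1}^m A_i$ parameters. Jin, Liu, Wang and Yu \cite{jin} showed that most of them can be ignored: their V-learning algorithm finds correlated equilibria (CE) and coarse correlated equilibria (CCE) at a cost governed by $\max_i A_i$. However, it needs on the order of $H^3$ episodes of length $H$, even when rewards are scaled so that each episode is worth at most one. To our knowledge, all later algorithms that break this curse in general-sum games also pay a power of $H$.

The second gives rise to the \emph{curse of horizon}. For one agent in a time-homogeneous environment it can be broken: the number of episodes need grow only polylogarithmically with $H$, or not at all \cite{wdyk,zjd21,lwy,zjd22}. The reason is that a single model serves all $H$ steps. This explanation conflicts with the first one. With many agents we can learn only a tiny part of the model, and backward induction asks for a different part at each step. We are led to the following question.
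\begin{center}
\textbf{Can the curse of multiagents and the curse of horizon be broken simultaneously?}
\end{center}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Dependence of the number of episodes on the agents and on the horizon. Rows 2--4 are rescaled to rewards in $[0,1/H]$, omit logarithms, and also cover time-inhomogeneous games. In row 4, $H$ simulator calls count as one episode. Here $A=\max_iA_i$.}
\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Method} & \textbf{Objective} & \textbf{Agents} & \textbf{Horizon}\\ \hline\hline
Horizon-free model estimation \cite{ly} & equilibria & $\poly(\prod_i A_i)$ & none\\ \hline
V-learning \cite{jin} & CCE, CE & $A$, $A^2$ & $H^3$\\ \hline
Policy replay \cite{wlbj,czd} & Markov CCE & $A$ & $H^4$\\ \hline
With a simulator \cite{lcwc} & Markov CCE & $\sum_iA_i$ & $H$\\ \hline\hline
\textbf{Theorem \ref{thm:main}} & CCE, CE & $\poly(m,A)$ & $\poly(\log H)$\\ \hline
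\textbf{Theorem \ref{thm:lower}} (lower bound) & Markov CCE & any $\poly(m,A)$ & $\tilde\Omega(H)$\\ \hline
\end{tabular}
\end{table}

We show that they can (Table \ref{tab}). Our algorithm, \emph{threat-learning}, learns an $\epsilon$-CE in any time-homogeneous general-sum Markov game from $\poly(m,S,A,1/\epsilon,\log H)$ episodes. Time-homogeneity is needed, since without it one agent already requires $\Omega(H)$ episodes \cite{dmkv}. We also show that the answer is negative if the output must be a Markov policy.

Threat-learning never computes equilibrium values. It keeps a small library of action profiles, and for each player it computes the payoff to which the others can hold her using that library. These \emph{threat values} change slowly with the remaining time and only decrease as the library grows. The main step is a search that, after polylogarithmically many additions to the library, finds either a way of playing that the present threats enforce or a noticeably better threat. A separate argument shows that online episodes can supply the estimates this search asks for.

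Our guarantee is statistical. Unlike V-learning, training is centralized, and the output policy uses the observed actions of other players. The polynomial has large degree, and one subroutine stores $(H+1)^S$ vectors, so the algorithm is not computationally efficient for large $S$.

\subsection{Related work}

\paragraph{Markov games.}
Results parallel to \cite{jin} appear in \cite{smb,mb}. These algorithms output non-Markov policies in general-sum games. Daskalakis, Golowich and Zhang \cite{dgz} showed that nonstationary Markov CCE can also be learned without the curse of multiagents, with sharper bounds in \cite{wlbj,czd,lcwc}, and that stationary CCE are PPAD-hard to compute. Our lower bound is unconditional and allows nonstationary policies. We use the equilibrium notions of \cite{jin}, in which recommendations are revealed one step at a time. The stronger normal-form notion is studied in \cite{adf}, and learning without shared randomness in \cite{fgk}.

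\paragraph{Horizon-free RL.}
Jiang and Agarwal \cite{ja} asked whether long horizons are statistically costly when the total reward is bounded. Polylogarithmic bounds were obtained in \cite{wdyk,zjd21}, and bounds independent of $H$ in \cite{lwy,zjd22}. Li and Yang \cite{ly} also treat games, through a model on joint actions. We borrow from this literature the principle of sampling an action in proportion to how often an episode can use it. The new difficulty is that our actions are selected adaptively from a set too large to enumerate.

\paragraph{Techniques.}
Playing stage equilibria with respect to minmax values and punishing disobedience is the idea behind the existence theorem of Solan and Vieille \cite{sv}. True minmax values are unavailable to us, since the best punishment can hide in a single joint action. Growing a library resembles the double oracle method \cite{mgb}. Our stage solver is the ellipsoid method of Papadimitriou and Roughgarden \cite{pr}, based on the argument of Hart and Schmeidler \cite{hs}. Our search adapts the balanced-point method of Chen, Li and Yannakakis \cite{cly} for $\ell_\infty$ contractions; in our setting the contraction cannot be evaluated, and only some queries give a bound on it. Lemma \ref{lem:clock} is a discrete version of the estimate of Crandall and Liggett \cite{cl}. In the lower bound, the auditors are inspired by the kibitzer of \cite{borgs,fgk}, and the checkpoints by pebbling constructions \cite{bpr}.

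\section{Preliminaries}

A time-homogeneous Markov game has $m$ players, a set $\cS$ of $S$ states, action sets $\cA_i$ of size $A_i\le A$, a horizon $H\ge2$ and an initial state $s_1$. At step $h\in[H]$ the players observe $s_h$ and choose a joint action $\ba_h$, which they then all observe. Player $i$ receives $r_i(s_h,\ba_h)\in[0,1]$, and $s_{h+1}\sim\P(\cdot\mid s_h,\ba_h)$. Neither $r_i$ nor $\P$ depends on $h$. We use the standard normalization of horizon-free RL.

\begin{assumption}\label{ass}
Under every policy, $\sum_{h=1}^H r_i(s_h,\ba_h)\le1$ almost surely for every player $i$.
\end{assumption}

This covers both rewards in $[0,1/H]$ and sparse rewards of constant size. The learner does not know $\P$ or $r$. It runs episodes from $s_1$, choosing joint actions and observing states and rewards. We count episodes and allow exact real arithmetic. Norms are sup norms, and inequalities between vectors hold coordinatewise.

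\paragraph{Policy, strategy modification.}
As in \cite{jin}, a joint policy $\pi$ maps a shared random seed and the history $(s_1,\ba_1,\dots,s_h)$ to a recommended joint action. Let $V_i^\pi$ be the expected total reward of player $i$. A \emph{strategy modification} $\phi_i$ maps the history and the current recommendation of player $i$ to the action she plays; it does not see the seed. We write $\phi_i\diamond\pi$ for the resulting play. A policy is \emph{Markov} if $\ba_h$ is drawn, with fresh randomness, from a possibly correlated distribution $\pi_h(\cdot\mid s_h)$.

\subsection{Learning objectives}

\begin{definition}
A joint policy $\pi$ is an \textbf{$\epsilon$-CE} if $V_i^{\phi_i\diamond\pi}\le V_i^\pi+\epsilon$ for all $i$ and $\phi_i$. It is an \textbf{$\epsilon$-CCE} if this holds for all modifications that ignore the recommendations.
\end{definition}

Every $\epsilon$-CE is an $\epsilon$-CCE. We prove the upper bound for CE and the lower bound for CCE.

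\section{Threat-Learning Algorithm}

The algorithm consists of a planner, which requests estimates of a few transition laws, and a training loop, which answers these requests. For $\epsilon\in(0,1)$, set
\begin{equation}\label{eq:par}
\beta=\frac{\epsilon}{16},\quad J=2+\lceil\log_2H\rceil,\quad M=\Big\lceil\frac{4SJ}{\beta}\Big\rceil,\quad L=M^3,\quad N=2JL,\quad \alpha=\frac\beta N,\quad\zeta=\frac\alpha H .
\end{equation}

\subsection{Threat values}

A \emph{profile} is a tuple $x=(x_1,\dots,x_m)$ with $x_i\in\Delta(\cA_i)$. A \emph{probe} at state $s$ is a tuple $z=(s,x,i,b)$ with $b\in\cA_i$. To execute it at $s$, player $i$ plays $b$ and the others draw their actions independently from $x$. Its \emph{outcome} is $(s',y)$, where $s'$ is the next state and $y$ is a Bernoulli variable with mean $r_i(s,\ba)$. Let $P_z$ be the law of the outcome.

When the planner \emph{requests} $z$, it receives some distribution $\hat P_z$ on $\cS\times\{0,1\}$. These answers need not be consistent with any game. The planner keeps a \emph{library} $\cL_s$ of profiles for each state. Adding a new profile $x$ to $\cL_s$ means requesting $(s,x,i,b)$ for all $i$ and $b$. For $w\in\mathbb R^{\cS}$, $x\in\cL_s$ and $\mu\in\Delta(\cL_s)$, define
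\[
\hat Q_i^w(s,x,b)=\E_{(s',y)\sim\hat P_{(s,x,i,b)}}[y+w(s')],\qquad
\hat V_i^w(s,\mu)=\sum_x\mu(x)\sum_a x_i(a)\hat Q_i^w(s,x,a).
\]
The \emph{threat operator} of player $i$ is
\begin{equation}\label{eq:T}
(T_iw)(s)=\min\Big\{1,\ \min_{\mu\in\Delta(\cL_s)}\max_{b\in\cA_i}\sum_x\mu(x)\hat Q_i^w(s,x,b)\Big\},
\end{equation}
with value $1$ if $\cL_s$ is empty. It is monotone and satisfies $T_i(w+c)\le T_iw+c$ for scalars $c\ge0$, so it is nonexpansive. It maps $[0,1]^{\cS}$ to itself and can only decrease when the library grows. The \emph{threat value} with $n$ steps left is $u_{i,n}=T_i^n0$.

We cannot afford a stage game for each $n$, so we group time into blocks. Put $(n_0,d_0)=(0,1)$ and $(n_j,d_j)=(2^{j-1}L,2^{j-1})$ for $j\ge1$. Block $j$ consists of the $n$ with $n_j<n\le n_j+Ld_j=n_{j+1}$. We use only the blocks that meet $[H]$, of which there are at most $J$. Inside block $j$, time is measured in \emph{phases} of geometric length with mean $d_j$. The corresponding values, called \emph{anchors}, are
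\begin{equation}\label{eq:U}
U_{i,j,0}=u_{i,n_j},\qquad U_{i,j,\ell}=T_i\Big(\tfrac1{d_j}U_{i,j,\ell-1}+\big(1-\tfrac1{d_j}\big)U_{i,j,\ell}\Big)\quad(\ell\in[2L]).
\end{equation}
Each $U_{i,j,\ell}$ with $\ell\ge1$ is the unique fixed point of a monotone contraction, and it lies in $[0,1]^{\cS}$. There are at most $N$ phases $(j,\ell)$.

\subsection{Planning algorithm}

The planner uses two subroutines, whose proofs are in Appendix \ref{app:basic}. The first solves a stage game to high precision. Let $D=\sum_iA_i^2$.

\begin{lemma}[\textsc{Stage}]\label{lem:stage}
Given $s$ and $w_1,\dots,w_m\in[-1,1]^{\cS}$, and whatever the answers are, one can add $\cO(D^2\log(D/\zeta))$ profiles to $\cL_s$ and find $\mu\in\Delta(\cL_s)$ with
\begin{equation}\label{eq:stage}
\sum_i\sum_{a,b\in\cA_i}\Big[\sum_x\mu(x)x_i(a)\big(\hat Q_i^{w_i}(s,x,b)-\hat Q_i^{w_i}(s,x,a)\big)\Big]_+\le\zeta .
\end{equation}
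\end{lemma}

The second chooses where to search. For $v\in\mathbb R^{\cS}$, define the \emph{sector}
\[
\mathrm{Sec}(v,s)=\big\{c\in\mathbb R^{\cS}:\ c(s)-v(s)=\max\{0,\max\nolimits_{s'}(c(s')-v(s'))\}\big\}.
\]

\begin{lemma}[\textsc{Center}]\label{lem:center}
For every finite nonempty $\cC\subset\mathbb R^{\cS}$ there is a point $v$, in the smallest axis-parallel box containing $\cC$, such that $|\cC\cap\mathrm{Sec}(v,s)|\ge|\cC|/(S+1)$ for every $s$.
\end{lemma}

\begin{algorithm}[ht]
\caption{\textsc{Plan}}\label{alg:plan}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\cL_s\leftarrow\emptyset$ for all $s$.
\STATE compute all $u_{i,n}$, their minimizers in \eqref{eq:T}, and all $U_{i,j,\ell}$ from the current library. \label{line:anchor}
\FOR{each phase $(j,\ell)$}
\STATE $\cC_i\leftarrow\{U_{i,j,\ell}-\zeta k:\ k\in\{0,\dots,H\}^{\cS}\}$ for all $i$.
\LOOP
\STATE $v_i\leftarrow\textsc{Center}(\cC_i)$ and $w_i\leftarrow\frac1{d_j}U_{i,j,\ell-1}+(1-\frac1{d_j})v_i$ for all $i$.
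\STATE $\mu_s\leftarrow\textsc{Stage}(s,w_1,\dots,w_m)$ for all $s$.
\STATE \textbf{if} $\hat V_i^{w_i}(s,\mu_s)\ge v_i(s)-2\zeta$ for all $i,s$, store $(v,w,\mu)$ for this phase and leave the loop. \label{line:test}
\STATE pick a violating pair $(i,s)$ and set $\cC_i\leftarrow\cC_i\setminus\mathrm{Sec}(v_i,s)$.
\STATE \textbf{if} $\cC_i=\emptyset$, return to Line \ref{line:anchor}, keeping the library.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

The planner is Algorithm \ref{alg:plan}. The quantities from Line \ref{line:anchor} stay fixed until that line is executed again. The test in Line \ref{line:test} asks that obedient play deliver the promised payoff $v_i$, which is within $\alpha$ of the anchor. Its tolerance must be of order $1/H$, so a single failure improves a threat only slightly. The choice of centers ensures that $\cO(mS^2\log H)$ failures together lower an anchor by $\alpha$.

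\subsection{Output policy}

The policy runs a random clock. When play enters block $j$, or starts in it, with $n$ steps left, set $k=n-n_j$. Set $\ell=k$ if $j=0$, and $\ell=\lceil k/d_j\rceil+M^2$ otherwise. A \emph{tick} lowers $k$ by one, and lowers $\ell$ by one with probability $1/d_j$. The clock is \emph{on time} if
\[
0\le\ell d_j-k\le3M^2d_j .
\]
It is on time at the start of each block. When it is on time and $k\ge1$, we have $\ell\in[2L]$. The policy starts in the first of the following modes. At state $s$ with $n$ steps left it acts as follows, using fresh randomness from the seed.
\begin{itemize}
\item \emph{Cooperate.} Draw $x$ from the $\mu_s$ stored for phase $(j,\ell)$, and recommend independent actions $a_i\sim x_i$. If someone disobeys, punish the lowest-indexed such player from the next step on. Otherwise tick, and become idle if the clock is no longer on time.
\item \emph{Punish $i$.} If $u_{i,n}(s)=1$, become idle. Otherwise draw $x$ from the stored minimizer for $(T_iu_{i,n-1})(s)$. Recommend a fixed action to $i$ and independent draws from $x$ to the others.
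\item \emph{Idle.} Recommend a fixed joint action.
\end{itemize}
Recommendations are functions of the seed and the history, so this is a joint policy in the sense of Section 2.

\subsection{Training algorithm}

For a finite set $\cZ$ of probes, a \emph{$\cZ$-controller} is a randomized, history-dependent rule that at each step either stops or executes a probe of $\cZ$ at the current state. Unless stated otherwise it starts at $s_1$ and runs for at most $H$ steps. Its \emph{run} records its internal randomness, its probes and their outcomes. The planner's answers are \emph{$\nu$-faithful} if, for every controller that uses only requested probes, the laws of the run under $P$ and under $\hat P$ are within $\nu$ in total variation.

A fixed set of probes can be learned by the following subroutine, constructed in Appendix \ref{app:explore}.

\begin{lemma}[\textsc{Explore}]\label{lem:explore}
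Given $\cZ$ and $\eta,\xi,\delta\in(0,1)$, one can use $\poly(|\cZ|,S,1/\eta,1/\xi,\log(H/\delta))$ episodes to compute budgets $c(z)$ and estimates $\hat P_z$ for which the following hold with probability at least $1-\delta$:
(a) under $P$, every $\cZ$-controller has probability at most $\eta$ of using some $z$ more than $c(z)$ times;
(b) $c(z)\KL(P_z\|\hat P_z)\le\xi$ for all $z\in\cZ$.
\end{lemma}

An answer that is accurate enough when given may not remain so, because a later probe can make it possible to use an earlier one far more often. Algorithm \ref{alg:train} therefore reruns the planner in several epochs. In it, $Z$ is the bound on the number of requests from Proposition \ref{prop:plan} below, and
\begin{equation}\label{eq:par2}
E=\Big\lceil\frac{S^2\log_2H+S}{\beta}\Big\rceil,\quad\nu=\frac{\beta^2}2,\quad\kappa=\frac{\nu}{2S},\quad\theta=\frac\kappa{4S},\quad\eta=\frac\kappa5,\quad\xi=\frac{\theta\nu^2}{16Z}.
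\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Threat-learning}}\label{alg:train}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\cZ_0\leftarrow$ one arbitrary probe at each state.
\FOR{epoch $e=1,\dots,E$}
\STATE run \textsc{Plan} from scratch to obtain a policy $\pi^e$. Answer each request $z$ by the estimate $\hat P_z$ from a fresh call of \textsc{Explore}$(\cZ_{e-1}\cup\{z\},\eta,\xi,\delta/(EZ))$.
\STATE $\cZ_e\leftarrow\cZ_{e-1}\cup\{\text{probes requested in epoch }e\}$.
\ENDFOR
\STATE \textbf{Output:} the policy $\hat\pi$ that draws $e$ uniformly from $[E]$ and follows $\pi^e$.
\end{algorithmic}
\end{algorithm}

\section{Multiplayer General-sum Markov Games}

We can now state the main result.

\begin{theorem}\label{thm:main}
Consider any time-homogeneous Markov game satisfying Assumption \ref{ass}, and any $\epsilon,\delta\in(0,1)$. Algorithm \ref{alg:train} uses
\[
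\poly\big(m,\,S,\,A,\,1/\epsilon,\,\log H,\,\log(1/\delta)\big)
\]
episodes. With probability at least $1-\delta$, its output $\hat\pi$ is an $\epsilon$-CE, and hence an $\epsilon$-CCE.
\end{theorem}

The theorem follows from two propositions, proved in Appendices \ref{app:plan} and \ref{app:explore}.

\begin{proposition}[Planning]\label{prop:plan}
Whatever answers it receives, \textsc{Plan} stops after at most $Z$ requests, where $Z=\poly(m,S,A,1/\epsilon,\log H)$. If the answers are $\nu$-faithful, its output policy is a $15\beta$-CE.
\end{proposition}

\begin{proposition}[Training]\label{prop:train}
With probability at least $1-\delta$, the answers are $\nu$-faithful in all but at most $S^2\log_2H+S$ epochs of Algorithm \ref{alg:train}.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $EZ$ calls of \textsc{Explore}, each on at most $S+EZ$ probes. This gives the number of episodes. A modification gains at most $15\beta$ against $\pi^e$ if the answers in epoch $e$ are faithful, and at most $1$ otherwise. The latter epochs form at most a $\beta$ fraction, so the gain against $\hat\pi$ is at most $16\beta=\epsilon$.
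\end{proof}

\section{Markov Output Policies}

The policy $\hat\pi$ remembers a clock and the identity of a deviator. For algorithms whose cost is polynomial in $H$, memory can be removed at a polynomial price \cite{dgz,wlbj,czd}. Here the price is much higher.

\begin{theorem}\label{thm:lower}
For every $n\ge4$ and $H=2^{n+1}+3$, there are an accuracy $\epsilon=1/\poly(\log H)$ and a family of time-homogeneous games with the following properties. The games satisfy Assumption \ref{ass} and have $A=2$ and $m,S=\cO(\log^3H)$. Any algorithm that outputs a Markov $\epsilon$-CCE with probability at least $1/2$ on every game in the family needs at least $H/50$ episodes in the worst case.
\end{theorem}

The proof is in Appendix \ref{app:lower}. On the same games and at the same accuracy, Theorem \ref{thm:main} finds a CE from $\poly(\log H)$ episodes. So no algorithm with Markov output can break both curses, whatever its running time.

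\section{Conclusion}

Correlated equilibria of time-homogeneous Markov games can be learned with polynomial dependence on the number of agents and polylogarithmic dependence on the horizon. Markov equilibria cannot. We leave open the optimal polynomial in Theorem \ref{thm:main}, and whether the same guarantee is attainable by an algorithm that, like V-learning, is decentralized and runs in polynomial time.

\begin{thebibliography}{99}\small
\bibitem{adf} I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.
\bibitem{bpr} N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. \emph{FOCS}, 2015.
\bibitem{borgs} C. Borgs, J. Chayes, N. Immorlica, A. Kalai, V. Mirrokni, C. Papadimitriou. The myth of the folk theorem. \emph{Games Econ. Behav.}, 2010.
\bibitem{cly} X. Chen, Y. Li, M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. \emph{STOC}, 2024.
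\bibitem{cl} M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. \emph{Amer. J. Math.}, 1971.
\bibitem{czd} Q. Cui, K. Zhang, S. Du. Breaking the curse of multiagents in a large state space. \emph{COLT}, 2023.
\bibitem{dgz} C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.
\bibitem{dmkv} O. Domingues, P. M\'enard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem{fgk} D. Foster, N. Golowich, S. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. \emph{ICML}, 2023.
\bibitem{hs} S. Hart, D. Schmeidler. Existence of correlated equilibria. \emph{Math. Oper. Res.}, 1989.
\bibitem{ja} N. Jiang, A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. \emph{COLT}, 2018.
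\bibitem{jin} C. Jin, Q. Liu, Y. Wang, T. Yu. V-learning---a simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem{lcwc} G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. \emph{NeurIPS}, 2022.
\bibitem{ly} S. Li, L. Yang. Horizon-free learning for Markov decision processes and games. \emph{ICML}, 2023.
\bibitem{lwy} Y. Li, R. Wang, L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. \emph{FOCS}, 2021.
\bibitem{mb} W. Mao, T. Ba\c{s}ar. Provably efficient reinforcement learning in decentralized general-sum Markov games. \emph{Dyn. Games Appl.}, 2023.
\bibitem{mgb} H. B. McMahan, G. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. \emph{ICML}, 2003.
\bibitem{pr} C. Papadimitriou, T. Roughgarden. Computing correlated equilibria in multi-player games. \emph{J. ACM}, 2008.
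\bibitem{sv} E. Solan, N. Vieille. Correlated equilibrium in stochastic games. \emph{Games Econ. Behav.}, 2002.
\bibitem{smb} Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? \emph{ICLR}, 2022.
\bibitem{wdyk} R. Wang, S. Du, L. Yang, S. Kakade. Is long horizon RL more difficult than short horizon RL? \emph{NeurIPS}, 2020.
\bibitem{wlbj} Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency. \emph{COLT}, 2023.
\bibitem{zjd21} Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? \emph{COLT}, 2021.
\bibitem{zjd22} Z. Zhang, X. Ji, S. Du. Horizon-free reinforcement learning in polynomial time. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Basic Lemmas}\label{app:basic}

\begin{lemma}[Slow growth]\label{lem:slow}
Let $T$ be nonexpansive, and let $u_{n+1}=Tu_n$, $n\ge0$, be a nondecreasing sequence in $[0,1]^{\cS}$. Then $\|u_{n+1}-u_n\|$ is nonincreasing in $n$ and is at most $S/(n+1)$.
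\end{lemma}
\begin{proof}
The first claim is nonexpansiveness. Each coordinate increases by at most one in total, so the norms of all increments sum to at most $S$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $X_o$ count outcome $o$ among $n$ independent samples from a distribution $p$ on $k$ outcomes. For $\iota>0$, put $\hat p_o=(X_o+\iota)/(n+k\iota)$. Then $\KL(p\|\hat p)\le24k\iota/n$ with probability at least $1-2ke^{-\iota}$.
\end{lemma}
\begin{proof}
With the stated probability, Bernstein's inequality gives $|X_o-np_o|\le\sqrt{2np_o\iota}+\iota$ for all $o$. Put $p'_o=(X_o+\iota)/n$. Then $np_o\le2X_o+4\iota\le4np'_o$, and
\[
n^2(p_o-p'_o)^2\le4np_o\iota+8\iota^2\le24\iota np'_o .
\]
Using $\log t\le t-1$ and $\sum_op'_o=1+k\iota/n$, we obtain
\[
\KL(p\|\hat p)\le\sum_o\frac{p_o(p_o-p'_o)}{p'_o}+\frac{k\iota}n=\sum_o\frac{(p_o-p'_o)^2}{p'_o}\le\frac{24k\iota}n.\qedhere
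\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stage}]
For a profile $x$ in the library, define $g(x)\in[-3,3]^D$ by
\[
g(x)_{i,a,b}=x_i(a)\big(\hat Q_i^{w_i}(s,x,b)-\hat Q_i^{w_i}(s,x,a)\big).
\]
For $\lambda\in[0,1]^D$, let $x_i^\lambda$ be a stationary distribution of the continuous-time chain on $\cA_i$ with rates $\lambda_{i,a,b}$. In $\langle\lambda,g(x^\lambda)\rangle$, the coefficient of $\hat Q_i^{w_i}(s,x^\lambda,b)$ is the net flow into $b$. Hence $\langle\lambda,g(x^\lambda)\rangle=0$ for all possible answers.

Run the ellipsoid method from a ball of radius $\sqrt D$ containing $[0,1]^D$. If the center $\lambda$ is outside the cube, cut with a violated facet. Otherwise add $x^\lambda$ to $\cL_s$ and keep the halfspace $\{\lambda':\langle\lambda',g(x^\lambda)\rangle\ge0\}$, whose boundary contains the center. If $g(x^\lambda)=0$, return the point mass at $x^\lambda$ instead. Put $\gamma=\zeta/(4D)\le1/4$. After $\cO(D^2\log(D/\zeta))$ cuts the volume is less than $\gamma^D$.

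The left side of \eqref{eq:stage} equals $\max_{\lambda\in[0,1]^D}\langle\lambda,\sum_x\mu(x)g(x)\rangle$. Suppose it exceeds $\zeta$ for every mixture of the profiles used in the cuts. By the minimax theorem, some $\lambda^*$ in the cube has $\langle\lambda^*,g(x)\rangle>\zeta$ for all these profiles. Since $(1-\gamma)\zeta-3D\gamma\ge0$, the set $(1-\gamma)\lambda^*+\gamma[0,1]^D$ survives every cut. Its volume is $\gamma^D$, a contradiction. So a suitable $\mu$ exists, and a linear program finds it.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:center}]
Let $c$ be uniform on $\cC$, and consider the convex function
\[
f(v)=\E\max\{0,\max\nolimits_s(c(s)-v(s))\}+\frac1{S+1}\sum_sv(s).
\]
It is at least $\|v\|/(S+1)$ minus a constant, so it has a minimizer $v$. The one-sided derivative at $v$ in direction $-e_s$ is $\Pr[c\in\mathrm{Sec}(v,s)]-1/(S+1)$, and it is nonnegative. This gives the bound on sectors, and shows that $v(s)\le c(s)$ for some $c\in\cC$. The derivative in the all-ones direction is $S/(S+1)-\Pr[c\not\le v]\ge0$, so $c\le v$ for some $c\in\cC$. Thus $v$ lies in the box.
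\end{proof}

\section{Proofs for Planning}\label{app:plan}

\subsection{The number of requests}

\begin{lemma}[Progress]\label{lem:progress}
Suppose $\cC_i$ becomes empty in phase $(j,\ell)$. At the next execution of Line \ref{line:anchor}, no anchor increases, and some coordinate of $U_{i,j,\ell}$ decreases by more than $\alpha$.
\end{lemma}
\begin{proof}
The threat operators decrease as the library grows. Hence so do the threat values and, by induction on the phase in \eqref{eq:U}, all anchors.

Let $T'$ be the operator of player $i$ for the library at the moment $\cC_i$ becomes empty. Using the old anchor $U_{i,j,\ell-1}$, define
\[
F(v)=T'\big(\tfrac1{d_j}U_{i,j,\ell-1}+(1-\tfrac1{d_j})v\big),
\]
and let $v^*$ be its fixed point. By monotonicity, $v^*$ lies between the new and the old value of $U_{i,j,\ell}$. If the lemma fails, then $U_{i,j,\ell}-\alpha\le v^*\le U_{i,j,\ell}$ for the old value. Since $H\zeta=\alpha$, the initial set $\cC_i$ then contains a point $c$ with $c\le v^*\le c+\zeta$.

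Consider the iteration that removed $c$, with center $v_i$ and violating state $s$. By \eqref{eq:stage}, $\sum_x\mu_s(x)\hat Q_i^{w_i}(s,x,b)\le\hat V_i^{w_i}(s,\mu_s)+\zeta$ for every $b$. The mixture $\mu_s$ is available in the minimum defining $T'$, so the failed test gives $F(v_i)(s)<v_i(s)-\zeta$. Put $t=c(s)-v_i(s)$. Since $c\in\mathrm{Sec}(v_i,s)$, we have $t\ge0$ and $v^*\le v_i+t+\zeta$. Therefore
\[
v^*(s)=F(v^*)(s)\le F(v_i)(s)+t+\zeta<v_i(s)+t=c(s),
\]
which contradicts $c\le v^*$.
\end{proof}

The anchors with $\ell\ge1$ have at most $mNS$ coordinates, all in $[0,1]$. So Line \ref{line:anchor} is executed at most $1+mNS/\alpha$ times. Between executions, at most $N$ phases are processed. Each $\cC_i$ starts with $(H+1)^S$ points, so by Lemma \ref{lem:center} a phase takes $\cO(mS^2\log H)$ iterations. Each iteration makes $\cO(SmAD^2\log(D/\zeta))$ requests. Let $Z$ be the product of these four bounds. By \eqref{eq:par} it is $\poly(m,S,A,1/\epsilon,\log H)$, which proves the first claim of Proposition \ref{prop:plan}.

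\subsection{The clock}

From now on we fix a player $i$, drop the index $i$, and use the quantities stored when \textsc{Plan} ends. By Lemma \ref{lem:center}, the vector $v$ stored for phase $(j,\ell)$ satisfies
\begin{equation}\label{eq:box}
U_{j,\ell}-\alpha\le v\le U_{j,\ell}\le1 .
\end{equation}
Put $\rho=4S/M$, so that $J\rho\le\beta$.

\begin{lemma}\label{lem:clock}
The clock is always on time, except with probability at most $\beta$. Whenever it is on time at $(j,\ell,k)$,
\[
\|U_{j,\ell}-u_{n_j+k}\|\le\rho .
\]
If also $k\ge1$, the stored vector $w$ satisfies $u_{n_j+k-1}\le w+\rho+\alpha$.
\end{lemma}
\begin{proof}
In block $0$ we have $\ell=k$, $U_{0,\ell}=u_\ell$ and $w=u_{k-1}$, so the claims are immediate. Let $j\ge1$ and $d=d_j$. The process $\ell d-k$ is a martingale that starts in $[M^2d,2M^2d]$ and makes at most $Ld$ steps, each of variance $d-1$. By Kolmogorov's inequality it leaves $[0,3M^2d]$ with probability at most $L/M^4=1/M$. Summing over blocks gives $J/M\le\beta$.

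Let $g=\|u_{n_j+1}-u_{n_j}\|$. By Lemma \ref{lem:slow}, $g\le S/(Ld)$. Put $e(\ell,k)=\|U_{j,\ell}-u_{n_j+k}\|$ and $f(\ell,k)=\sqrt{(\ell d-k)^2+kd}$. We claim that $e\le gf$.

First, $e(0,k)\le gk$ by Lemma \ref{lem:slow}. Next, \eqref{eq:U} gives $e(\ell,0)\le\frac1de(\ell-1,0)+(1-\frac1d)e(\ell,0)+g$, so $e(\ell,0)\le g\ell d$. For $\ell,k\ge1$, expanding the squares shows that
\[
\tfrac1df(\ell-1,k-1)^2+(1-\tfrac1d)f(\ell,k-1)^2=f(\ell,k)^2-1 .
\]
Nonexpansiveness, induction on $k$ and Jensen's inequality now yield
\begin{equation}\label{eq:cl}
e(\ell,k)\le\tfrac1de(\ell-1,k-1)+(1-\tfrac1d)e(\ell,k-1)\le gf(\ell,k).
\end{equation}
When the clock is on time, $f(\ell,k)\le d\sqrt{9M^4+L}\le4M^2d$, so $gf\le\rho$. The last claim follows from the second inequality in \eqref{eq:cl} and from \eqref{eq:box}.
\end{proof}

\subsection{The equilibrium guarantee}

We now prove the second claim of Proposition \ref{prop:plan}. Let $\pi$ be the output policy.

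\paragraph{Two controllers.}
Allow player $i$ also to see the mode and the clock, which can only help her. She then faces a finite MDP whose state consists of $h$, $s_h$, the mode, the clock and her current recommendation. So it suffices to consider a deterministic modification $\phi$ that depends only on this state.

Both obedient play and play under $\phi$ are then controllers. Their internal randomness consists of the ticks, the profiles $x$ and her recommendations. If she plays $b$, the probe is $(s_h,x,i,b)$. Put $B=\lceil1/\beta\rceil$. We stop a run
\begin{itemize}
\item[(a)] after a step at which the sum of the outcomes $y$ reaches $B$;
\item[(b)] after a tick that leaves the clock not on time;
\item[(c)] before a punishment step with $u_n(s)=1$.
\end{itemize}
Both controllers then use only requested probes. Define the score $G$ of the obedient run as the sum of its outcomes $y$, plus $1$ if it is stopped by (a) or (b). Define the score $G^\phi$ of the modified run as the sum of its outcomes $y$, plus $1$ if it is stopped by (c). Both scores lie in $[0,B+1]$.

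Under the true laws, the sum of the outcomes $y$ has the same mean as the reward collected up to the stop. By Assumption \ref{ass}, this mean is at most $1$, so (a) has probability at most $\beta$. The same holds for (b) by Lemma \ref{lem:clock}. The reward collected after a stop lies in $[0,1]$. Hence $V_i^{\phi\diamond\pi}\le\E G^\phi+2\beta$ and $V_i^\pi\ge\E G-2\beta$. Write $\hat\E$ for expectation under $\hat P$. Faithfulness and $(B+1)\nu\le\beta$ give
\begin{equation}\label{eq:transfer}
V_i^{\phi\diamond\pi}-V_i^\pi\le\hat\E G^\phi-\hat\E G+6\beta .
\end{equation}
The rest of the proof takes place under $\hat P$.

\paragraph{The value of obedience.}
At step $h$ of the obedient run, let $v_h,w_h,\mu_h$ be the stored objects in use, and let $a_h$ be her recommendation. Let $\mathcal F_h$ contain the past of the run and $a_h$, but not the profile drawn at step $h$. Given $\mathcal F_h$, this profile has law $\mu_h(x\mid a_h)\propto\mu_h(x)x_i(a_h)$. Define
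\[
q_h(b)=\sum_x\mu_h(x\mid a_h)\hat Q^{w_h}(s_h,x,b),\qquad \Delta_h=\max_bq_h(b)-q_h(a_h)\ge0 .
\]
By \eqref{eq:stage}, $\hat\E\sum_h\Delta_h\le H\zeta=\alpha$.

Put $\Phi_h=v_h(s_h)$. If the tick at step $h$ lowers the phase from $\ell$, put $\Psi_h=U_{j,\ell-1}(s_{h+1})$. Otherwise put $\Psi_h=v_h(s_{h+1})$. The definition of $w_h$ gives $\hat\E[y_h+\Psi_h\mid\mathcal F_h]=q_h(a_h)$. By Line \ref{line:test}, the average of this quantity over $a_h$ is at least $\Phi_h-2\zeta$.

Let $\sigma$ be the last step of the run. Put $\Phi_{\sigma+1}=1$ if the run is stopped by (a) or (b), and $\Phi_{\sigma+1}=0$ otherwise. In both cases $\Phi_{\sigma+1}\ge\Psi_\sigma$; in the second, $\Psi_H=U_{0,0}(s_{H+1})=0$. For $h<\sigma$, by \eqref{eq:box} and Lemma \ref{lem:clock}, the difference $\Psi_h-\Phi_{h+1}$ is zero within a phase, at most $\alpha$ at a change of phase within a block, and at most $2\rho+\alpha$ at a change of block. Its positive parts therefore sum to at most $\Gamma=N\alpha+J(2\rho+\alpha)$.

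Writing $Y_h=\sum_{t<h}y_t$, we have
\[
G-Y_h=(y_h+\Psi_h)+\sum_{t=h+1}^\sigma(y_t+\Psi_t-\Phi_t)+\sum_{t=h}^\sigma(\Phi_{t+1}-\Psi_t).
\]
So whenever step $h$ is reached,
\begin{equation}\label{eq:obey}
\hat\E[G\mid\mathcal F_h]\ge Y_h+q_h(a_h)-2\alpha-\Gamma .
\end{equation}

\paragraph{The value of a deviation.}
In punishment mode at state $s$ with $n$ steps left, the expected remaining score is at most $u_n(s)$. This follows by induction on $n$. If $u_n(s)=1$, the run stops and scores $1$. Otherwise the stored minimizer bounds the mean of $y+u_{n-1}(s')$ by $u_n(s)$ for every action, and a stop by (a) scores $0\le u_{n-1}(s')$.

Couple the two runs up to the first step $\tau$ at which $\phi$ changes a recommendation. If no such step is reached, then $G^\phi\le G$. The event $\{\tau=h\}$ is $\mathcal F_h$-measurable. On it, if she plays $b$, the last claim of Lemma \ref{lem:clock} gives
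\[
\hat\E[G^\phi\mid\mathcal F_h]\le Y_h+q_h(b)+\rho+\alpha .
\]
Subtracting \eqref{eq:obey} and summing over $h$,
\[
\hat\E G^\phi-\hat\E G\le\hat\E\sum_h\Delta_h+\rho+3\alpha+\Gamma\le6N\alpha+3J\rho\le9\beta .
\]
Together with \eqref{eq:transfer}, this proves Proposition \ref{prop:plan}.\qed

\section{Proofs for Training}\label{app:explore}

\begin{proof}[Proof of Lemma \ref{lem:explore}]
Put
\[
\xi'=\min\Big\{\xi,\frac{\eta^2}{8|\cZ|^3}\Big\},\qquad\iota=\log\frac{8S|\cZ|(2+\log_2H)}\delta,\qquad R=\Big\lceil\frac{48S\iota}{\xi'}\Big\rceil .
\]
Start with all budgets equal to zero. At all times, $\hat P_z$ is the estimate of Lemma \ref{lem:kl} from the first $Rc(z)$ outcomes of $z$. Say that a run \emph{overflows} when it selects a probe $z$ for the $(c(z)+1)$st time. Repeat the following steps.
\begin{enumerate}
\item Look for a probe $z$ and a controller that, under $\hat P$, uses $z$ more than $c(z)$ times with probability greater than $\eta/(2|\cZ|)$. This is a dynamic program for each $z$. If there is no such pair, terminate.
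\item Run this controller in the game until $2R|\cZ|$ episodes have overflowed. Some probe $z'$ exceeded its budget in at least $2R$ of them, so we hold at least $2R(c(z')+1)$ of its outcomes. Set $c(z')\leftarrow2c(z')+1$.
\end{enumerate}
A budget is raised only when it is less than $H$, so each is raised at most $1+\log_2H$ times. We may regard the outcomes of each probe as an i.i.d.\ sequence drawn in advance. By Lemma \ref{lem:kl} and a union bound over probes and budget values, with probability at least $1-\delta/2$ we have $c(z)\KL(P_z\|\hat P_z)\le\xi'$ throughout. This gives (b).

Whenever these bounds hold, consider any controller stopped at its first overflow, before the outcome of that probe. By the chain rule, its laws under $P$ and $\hat P$ have divergence at most $|\cZ|\xi'$. By Pinsker's inequality, its overflow probabilities under the two laws differ by at most $\eta/(4|\cZ|)$. At termination, every controller overflows with probability at most $\eta/2$ under $\hat P$, which gives (a).

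Before termination, the chosen controller overflows with probability at least $\eta/(4|\cZ|)$ under $P$. We abort if step 2 takes more than $16R|\cZ|^2/\eta$ episodes. By a Chernoff bound this has probability at most $e^{-R/2}$ per iteration, and at most $\delta/2$ in total. The bound on the number of episodes follows.
\end{proof}

We next show that $S^2+S$ numbers control how often any probe can be used. These numbers appear only in the analysis. Let $\cZ\supseteq\cZ_0$, and work under the true laws. Define
\begin{align*}
f_\cZ(s)&=\max\Pr[s\in\{s_1,\dots,s_H\}],\\
t_\cZ(s',s)&=\min\E[\min\{1+\tau_s,H\}]\in[1,H].
\end{align*}
The maximum is over $\cZ$-controllers started at $s_1$. The minimum is over $\cZ$-controllers started at $s'$, and $\tau_s\ge0$ is the number of steps taken to reach $s$. For any probe $z$ at $s$, in $\cZ$ or not, put $t_\cZ(z)=\E_{(s',y)\sim P_z}t_\cZ(s',s)$. This is the least expected truncated time to return to $s$ after executing $z$.

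\begin{lemma}[Return times]\label{lem:return}
Let $z$ be a probe at $s$.
\begin{itemize}
\item[(i)] Every $\cZ$-controller uses $z$ at most $2H/t_\cZ(z)$ times in expectation.
\item[(ii)] If $f_\cZ(s)\ge\kappa$, some $(\cZ\cup\{z\})$-controller uses $z$ at least $\theta H/(2t_\cZ(z))$ times with probability at least $\kappa/4$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) After the run ends, continue it indefinitely with the probes of $\cZ_0$. To each use of $z$ in the original run, attach the time until the next visit to $s$, truncated at $H$. Given the past, this time has mean at least $t_\cZ(z)$. All these excursions except the last are disjoint parts of the episode, so their truncated lengths sum to at most $2H$. Taking expectations proves (i).

(ii) Let $p_n(s')$ be the largest probability of reaching $s$ from $s'$ within $n$ transitions. These vectors are nondecreasing iterates of a nonexpansive Bellman operator. By Lemma \ref{lem:slow},
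\[
p_{H-1-\lfloor\theta H\rfloor}(s_1)\ge f_\cZ(s)-2S\theta\ge\kappa/2 .
\]
So we can reach $s$ by step $H-\lfloor\theta H\rfloor$ with probability at least $\kappa/2$. From then on, execute $z$ at every visit to $s$, and return by the controllers attaining $t_\cZ(\cdot,s)$. Let $k=\lfloor\theta H/(2t_\cZ(z))\rfloor$. By Markov's inequality, with probability at least $1/2$ the first $k$ truncated return times sum to at most $\theta H<H$. In that case none is truncated, and $z$ is used at least $k+1$ times within the episode.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:train}]
With probability at least $1-\delta$, all calls of \textsc{Explore} succeed; assume they do. Write $f_e,t_e$ for $f_{\cZ_e},t_{\cZ_e}$, and let $\cS_e=\{s:f_e(s)\ge\kappa\}$. Call epoch $e$ \emph{stable} if $\cS_e=\cS_{e-1}$ and $t_e(s',s)\ge t_{e-1}(s',s)/2$ for all $s',s$. The sets $\cS_e$ are nondecreasing in $e$, and the numbers $t_e(s',s)$ are nonincreasing and lie in $[1,H]$. So at most $S+S^2\log_2H$ epochs are unstable. We show that the answers in a stable epoch $e$ are faithful.

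Let $z$ be requested in this epoch at a state of $\cS_e=\cS_{e-1}$. Since $\eta<\kappa/4$, Lemma \ref{lem:return}(ii) and Lemma \ref{lem:explore}(a) force $c(z)\ge\theta H/(2t_{e-1}(z))$ in the call that answered $z$. Hence
\[
\KL(P_z\|\hat P_z)\le\frac{2\xi\,t_{e-1}(z)}{\theta H}\le\frac{4\xi\,t_e(z)}{\theta H}.
\]
Take any controller that uses only the probes requested in epoch $e$, and interrupt it if it is about to act outside $\cS_e$. Under $P$, this happens with probability at most $S\kappa=\nu/2$. By the chain rule and Lemma \ref{lem:return}(i), the divergence between the two laws of the interrupted run is at most
\[
\sum_z\frac{2H}{t_e(z)}\cdot\frac{4\xi\,t_e(z)}{\theta H}\le\frac{8Z\xi}\theta=\frac{\nu^2}2 .
\]
By Pinsker's inequality, the interrupted runs can be coupled to agree except with probability $\nu/2$. So the original runs can be coupled to agree except with probability $\nu$.
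\end{proof}

\section{Proofs for Markov Output Policies}\label{app:lower}

We prove Theorem \ref{thm:lower}; notation in this section is local. The game forces any Markov CCE to advance along a hidden sequence, by one position for every two steps backward in time.

\subsection{The game}

Put
\[
\theta=\frac1{4(n+1)},\qquad D=192n(n+1)^2,\qquad\lambda=\frac{c_0}{Dn^2},\qquad H_0=H-1,
\]
where $c_0$ is a small absolute constant.

\paragraph{Positions.}
For each $q\in\{0,\dots,2^n-1\}$, let $\mathrm{code}(q)\subseteq[D]$ consist of $3n$ independent uniform draws. Identify $x\in\{0,1\}^D$ with a subset of $[D]$. If $|x|\le D/2$ and $x$ contains some code, put
\[
p(x)=\min\big\{2^n-1,\ 1+\max\{q:\mathrm{code}(q)\subseteq x\}\big\}.
\]
Otherwise put $p(x)=0$. The \emph{checkpoints} of a position $p$ are the numbers $2^j\lfloor p/2^j\rfloor$ for $0\le j\le n$. Let $K(x)$ be the union of the codes of the checkpoints of $p(x)$, so that $|K(x)|\le3n(n+1)$. For any position $q$,
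\begin{equation}\label{eq:check}
\text{every position $p\ge q$ has a checkpoint among the numbers $2^j\lceil q/2^j\rceil$, $0\le j\le n$.}
\end{equation}
To see this, take the largest $j\le n$ with $2^j\lfloor p/2^j\rfloor\ge q$. This checkpoint is the least multiple of $2^j$ that is at least $q$.

\paragraph{States and players.}
We first describe an auxiliary game of horizon $H_0$. For each $k\in[D]$ it has two \emph{actors} $X_k,Y_k$ and two \emph{auditors} $X'_k,Y'_k$. There is one further auditor $W$. So there are $m=4D+1$ players, of whom $m'=2D+1$ are auditors. Unlisted actions have no effect, unlisted rewards are zero, and unassigned transition probability leads to an absorbing sink.
\begin{itemize}
\item At state $o$, each $X_k$ chooses a bit $x_k$. The game moves to $o_k$ with probability $\lambda(1-x_k)+\lambda^2$.
\item At state $o_k$, actor $Y_k$ chooses a bit $y$. The game moves to $o$ with probability $\lambda(1-y)$.
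\item The initial state leads to the waiting room of a uniformly random auditor, who may stay there or enter at each step. Entering leads with equal probability to her \emph{target} or to a state $g_1$. The target is $o_k$ for $Y'_k$, and $o$ for the other auditors.
\item The states $g_1\to g_2\to g_3$ form a path to the sink, and $g_3$ pays $1$ to every auditor.
\end{itemize}
The remaining rewards are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccccc}
 & $Y_k$ & $Y'_k$ & $X_k$ & $X'_k$ & $W$\\ \hline
at $o$ & $\mathbf 1\{k\notin K(x)\}$ & $\mathbf 1\{k\in K(x)\}$ & $\lambda x_k/2$ & $\lambda x_k/2$ & $\lambda|x|/D$\\
at $o_k$ & $\lambda(1-\theta)y$ & $\lambda\theta y$ & $1-y$ & $y$ & $0$
\end{tabular}
\end{center}

Every state with a reward leads to the sink with probability at least $1/2$. To obtain the actual game, replace each reward $r_i$ by a transition of probability $r_i/(2m)$, taken from the probability of the sink, to a state that pays $1$ to player $i$ and then leads to the sink. With horizon $H$, this game satisfies Assumption \ref{ass} and has $\cO(D)$ states. Its values are those of the auxiliary game divided by $2m$. We set $\epsilon=\lambda^4/(2m)$, so that a Markov $\epsilon$-CCE gives a Markov $\lambda^4$-CCE of the auxiliary game.

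\subsection{Structure of Markov equilibria}

Fix a Markov $\lambda^4$-CCE $\pi$ of the auxiliary game. Let $\bar x_k(h)$ and $z_k(h)$ be the probabilities of $x_k=1$ and of $k\in K(x)$ under $\pi_h(\cdot\mid o)$. Let $\bar y_k(h)$ be the probability of $y=1$ under $\pi_h(\cdot\mid o_k)$.

\begin{lemma}\label{lem:audit}
Put $\eta=1/(64(n+1))$. For all $k$ and all $3\le h\le H_0-2$,
\begin{align}
(1-\bar y_k(h))(z_k(h+1)-\theta)&\le\eta,\label{eq:a1}\\
(1-\bar x_k(h))(\bar y_k(h+1)-\tfrac12)&\le\eta,\label{eq:a2}\\
\textstyle\frac1D\sum_k\bar x_k(h)-\frac18&\le\eta.\label{eq:a3}
\end{align}
\end{lemma}
\begin{proof}
The idea is that an auditor prefers to enter when her inequality is most violated, whereas the actors must be nearly optimal at the times she enters. For an auditor $I$, let $e_I(h)$ be the probability under $\pi$ that she enters at step $h-1$, given that her room is selected. For $h<H_0$, define
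\begin{align*}
R^Y_k(h)&=(1-\bar y_k(h))\,(z_k(h+1)-\theta)_++\bar y_k(h)\,(\theta-z_k(h+1))_+,\\
R^X_k(h)&=(1-\bar x_k(h))\,(\bar y_k(h+1)-\tfrac12)_++\bar x_k(h)\,(\tfrac12-\bar y_k(h+1))_+ .
\end{align*}

\emph{Actors.} All values at $o$ and $o_k$ are at most $2$, so each equals the mean immediate reward up to $\cO(\lambda D)$. At the state where an actor moves, her $Q$-function under $\pi$ is her own bit times a coefficient, plus a term that does not depend on that bit. For $h<H_0$, the coefficient is $\lambda(z_k(h+1)-\theta+\cO(\lambda D))$ for $Y_k$, and $\lambda(\bar y_k(h+1)-\frac12+\cO(\lambda D))$ for $X_k$.

Let her deviate by always choosing the better bit for this $Q$-function. This deviation ignores recommendations. Its one-step advantage is nonnegative everywhere. At her own state it equals $\lambda(R(h)+\cO(\lambda D))$, where $R$ is $R^Y_k$ or $R^X_k$. Her total gain is the expected sum of these advantages along the deviating play.

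Whatever the actors do, the target of $I$ is occupied at step $h$ with probability at least $e_I(h)/(2m')$. If this target is $o$, each $o_k$ is occupied at step $h+1$ with probability at least $\lambda^2e_I(h)/(2m')$. The gain is at most $\lambda^4$, so each of
\begin{equation}\label{eq:sums}
\sum_he_{Y'_k}(h)R^Y_k(h),\quad\sum_he_{X'_k}(h)R^X_k(h),\quad\sum_he_W(h)R^X_k(h),\quad\sum_he_W(h)R^Y_k(h+1)
\end{equation}
is $\cO(\lambda D)$. Here and below, sums run over $3\le h\le H_0-2$.

\emph{Auditors.} Let $F_I(h)$ be the left side of \eqref{eq:a1}, \eqref{eq:a2} or \eqref{eq:a3} for $I=Y'_k$, $X'_k$ or $W$, and let $b_I=\theta$, $\frac12$ or $\frac18$, respectively. From the reward table, the value of $I$ at her target at step $h\le H_0-2$ is $\lambda(b_I+F_I(h)+\cO(\lambda D))$.

Clearly $F_{Y'_k}\le R^Y_k$ and $F_{X'_k}\le R^X_k$. The definitions also give
\[
\bar x_k(h)\le2\bar y_k(h+1)+2R^X_k(h),\qquad\theta\,\bar y_k(h+1)\le z_k(h+2)+R^Y_k(h+1).
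\]
Since $\sum_kz_k(h+2)\le3n(n+1)=\theta D/16$, we obtain
\[
F_W(h)\le\frac2D\sum_k\big(R^X_k(h)+R^Y_k(h+1)/\theta\big).
\]
By \eqref{eq:sums}, $\sum_he_I(h)F_I(h)\le\cO(\lambda D/\theta)$ for every auditor $I$.

Up to a term that $I$ does not control, $2m'$ times her payoff from entering at step $h-1$ is $1+\lambda(b_I+F_I(h)+\cO(\lambda D))$ when $h\le H_0-2$. If she enters later, or never, she misses $g_3$, and this quantity is at most $1$. She may deviate to any fixed entry time, so for $3\le h\le H_0-2$,
\[
F_I(h)\le\sum_{h'}e_I(h')F_I(h')+\cO(\lambda D)+2m'\lambda^3\le\cO(\lambda D/\theta).
\]
This is at most $\eta$ when $c_0$ is small enough.
\end{proof}

\begin{lemma}\label{lem:advance}
For every position $q$, a sample $x\sim\pi_{H_0-1-2q}(\cdot\mid o)$ has $p(x)\ge q$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
The case $q=0$ is trivial. Suppose the claim holds for some $q<2^n-1$, and put $h=H_0-3-2q\ge3$. By \eqref{eq:check}, some $q'\ge q$ is a checkpoint of $p(x)$ with probability at least $1/(2(n+1))=2\theta$ at step $h+2$. So $z_k(h+2)\ge2\theta$ for every $k\in\mathrm{code}(q')$.

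For these $k$, \eqref{eq:a1} gives $\bar y_k(h+1)\ge3/4$, and then \eqref{eq:a2} gives $\bar x_k(h)\ge1-4\eta$. By \eqref{eq:a3} and Markov's inequality, $|x|>D/2$ has probability at most $1/4+2\eta$ at step $h$. Thus, except with probability $1/4+2\eta+12n\eta\le1/2$, a sample at step $h$ has size at most $D/2$ and contains $\mathrm{code}(q')$. It then has $p(x)\ge q+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Draw the codes at random. Suppose an algorithm uses at most $2^n/20$ episodes and outputs a Markov $\epsilon$-CCE $\pi$ with probability at least $1/2$. Draw a final sample $x\sim\pi_3(\cdot\mid o)$. By Lemma \ref{lem:advance} with $q=2^n-1$, with probability at least $1/4$ this sample has size at most $D/2$ and contains $\mathrm{code}(q')$ for some $q'\ge2^n-2$.

The game depends on the codes only through $K(x)$ at visits to $o$. Regard each such visit, and the final sample, as a query $x$. Under any play an episode visits $o$ at most twice in expectation. By Markov's inequality, there are at most $2^n-2$ queries, except with probability $(2^n/10)/(2^n-2)<1/8$.

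Call the $t$th query \emph{lucky} if it has size at most $D/2$ and contains $\mathrm{code}(q)$ for some $q\ge t$. Consider a simulation that computes $p(x)$ for the $t$th query using only the codes of positions below $t$. It agrees with the real interaction up to the first lucky query. Its $t$th answer depends only on the codes of positions up to $t$, so its $t$th query is independent of the codes of positions $q\ge t$. Each query is therefore lucky with probability at most $2^n\cdot2^{-3n}$, and one of the first $2^n-2$ queries is lucky with probability at most $2^{-n}\le1/16$.

If there are at most $2^n-2$ queries, a final sample as described above is lucky. Hence $1/4\le1/8+1/16$, a contradiction. More than $2^n/20\ge H/50$ episodes are therefore necessary.\qed

\end{document}
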